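# Multi-Entity Key Agreement: Single-Letter Limits for Many Entities with Conclusive Enrollments and an Uncomputable Region for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several entities measure one hidden i.i.d. source with a finite alphabet and agree on mutually independent secret keys. Each decoder sees only its own helper data, whereas an eavesdropper sees all of them. An enrollment channel is called conclusive if it identifies each source symbol with arbitrarily high confidence on some event, however rare. For conclusive enrollment channels, independent noise, degraded decoder channels and unconstrained storage, the key-leakage region is determined in the limit of many entities. It equals the region for noiseless enrollments, and its sum key rate can exceed the known single-letter inner bound by an arbitrarily large factor. For finite alphabets, the sum key capacity tends to its noiseless-enrollment value for every decoder channel if and only if the enrollment channel is conclusive. For identical entities with finite alphabets and arbitrarily correlated noise, the sum key capacity is determined to within the source entropy. For two entities, in contrast, the key-leakage-storage region is shown to be uncomputable. No algorithm that takes finite-alphabet broadcast channels as input approximates the sum key capacity at zero privacy-leakage rate to within one bit.

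## I. Introduction

A fingerprint or a physical unclonable function (PUF) can replace a stored secret key. An encoder measures the identifier once and derives a key together with public *helper data*. A decoder later recovers the key from the helper data and a second measurement. This is the source model of Ahlswede and Csiszár [1] and Maurer [2]. Its trade-off between key rate and *privacy leakage* is known when the encoder sees the source without noise [3], [4], which is the *visible* source model. The trade-off is also known when the source is *hidden* behind enrollment noise [5].

An identifier cannot be replaced, so it is typically enrolled by several parties that do not trust each other. Günlü [6] formalized this as *multi-entity key agreement*. The keys must be mutually independent and jointly secret from all helper data, and each decoder works with its own helper data only. We ask how much key one identifier can supply under these rules, and whether a formula for the answer can exist.

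### A. Related Work and Motivation

An inner bound based on independent random binning is given in [6], and the capacity region is left open. In that scheme every additional entity can leak new information about the source, which limits the benefit of additional measurements.

Kusters and Willems [7] allow each decoder to read all earlier helper data. For SRAM PUFs, they show that the total key rate is then the mutual information between all enrollment measurements and one decoder measurement. With many enrollments, the enrollment noise averages out. We show that for a large class of channels the same limit is reached without any sharing of helper data.

Our scheme keeps only rare, highly reliable measurements. Discarding unreliable observations is familiar from advantage distillation [2]. We use it for a different purpose: encoders that keep the same block publish the *same* helper data, so their leakage is paid only once. The condition that makes this possible is an analogue of the unbounded-beliefs condition in social learning [8]. Our outer bound uses an auxiliary receiver in the manner of [9].

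Uncomputability results are known for channels with memory [10] and, very recently, for Gaussian networks [11]. Solvability of network coding is undecidable [12]. Our negative result concerns a memoryless finite source with two encoders. It rests on the theorem MIP\* = RE [13]. The step from games to graphs follows the game-graph construction of [14], for which a gap-preserving version is proved in [15].

### B. Models for Identifier Outputs

As in [6], the source is i.i.d., and each entity measures it through a memoryless broadcast channel (BC) whose outputs go to its encoder and decoder. The eavesdropper has no measurement of the source. We say that the noise is *independent* if the two BC outputs are conditionally independent given the source.

### C. Summary of Contributions

- For conclusive enrollment channels, independent noise and degraded decoder channels, we give a single-letter key-leakage region in the limit of many entities, with storage unconstrained (Theorem 1). Erasure channels and unquantized antipodal measurements in Gaussian noise are conclusive.
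- For identical entities with any finite BC, we give an outer bound that determines the growth rate of the sum key capacity. It also shows that conclusiveness is necessary if the noiseless-enrollment limit is to hold for every decoder channel (Theorem 2).
- For two entities and general finite BCs, we prove that the key-leakage-storage region is uncomputable (Theorem 3). The proof uses correlated noise and the privacy constraint.

We do not determine the many-entity limit for inconclusive enrollment channels, such as the binary symmetric channel.

### D. Organization

Section II describes the model. Sections III and IV state the results for many entities and for two entities. Sections V–VII contain the proofs, and Section VIII concludes the paper.

### E. Notation

We write $X^n=(X_1,\dots,X_n)$, $[1:J]=\{1,\dots,J\}$, $S_{\mathcal K}=(S_j)_{j\in\mathcal K}$ and $[z]^+=\max\{z,0\}$. The subscript $-j$ stands for $[1:J]\setminus\{j\}$, and $H_b$ is the binary entropy function. Information is measured in bits, except in Section VII, where we use nats.

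## II. Multi-Entity Key Agreement Model

The source $X^n$ is i.i.d. with a law $P_X$ of full support. Entity $j\in[1:J]$ obtains $(\widetilde X_j^n,Y_j^n)$ through a BC $P_{\widetilde X_jY_j|X}$, and these pairs are independent given $X^n$. Alphabets are finite unless stated otherwise.

In the generated-secret (GS) model, encoder $j$ maps $\widetilde X_j^n$ to a key $S_j$ and helper data $W_j$. In the chosen-secret (CS) model, $S_j$ is an independent uniform input of the encoder. Encoders may use private randomness. Decoder $j$ computes $\hat S_j$ from $(W_j,Y_j^n)$.

**Definition 1** ([6]). A tuple $\big((R_{\mathrm s,j})_j,R_\ell,(R_{\mathrm w,j})_j\big)$ is *achievable* if for every $\delta>0$ there is a code of some length $n$ such that, for all $j$ and all $\mathcal K\subseteq[1:J]$,

$$\Pr[\hat S_{[1:J]}\ne S_{[1:J]}]\le\delta\qquad\text{(reliability)}\tag{1}$$

$$R_{\mathrm s,j}-\delta\le\tfrac1nH(S_j)\le\tfrac1n\log|\mathcal S_j|\le R_{\mathrm s,j}+\delta\qquad\text{(uniformity)}\tag{2}$$

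$$I(S_{\mathcal K};S_{\mathcal K^c})\le\delta\qquad\text{(key independence)}\tag{3}$$

$$I(S_{[1:J]};W_{[1:J]})\le\delta\qquad\text{(strong secrecy)}\tag{4}$$

$$\tfrac1nI(X^n;W_{[1:J]})\le R_\ell+\delta\qquad\text{(privacy)}\tag{5}$$

$$\tfrac1n\log|\mathcal W_j|\le R_{\mathrm w,j}+\delta\qquad\text{(storage).}\tag{6}$$

The *key-leakage-storage region* is the closure of the set of achievable tuples.

All results below hold for both models. A one-time pad turns a GS code into a CS code with the same key and leakage rates [6, Sec. V-B]. Our converses use only that $(S_j,W_j)$ is produced from $\widetilde X_j^n$ and private randomness.

The decoder measurements enter only through (1). By the union bound, the region therefore depends on BC $j$ only through the marginals $P_{X\widetilde X_j}$ and $P_{\widetilde X_jY_j}$.

The inner bound of [6, Theorem 1] states the following. For any test channels $P_{U_j|\widetilde X_j}$, the rates

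$$R_{\mathrm s,j}=I(U_j;Y_j)-I(U_j;U_{-j}),\qquad R_\ell=\sum_j\big[I(U_j;X)-I(U_j;Y_j)\big]^+\tag{7}$$

belong to the region, with suitable storage rates, provided that all $R_{\mathrm s,j}\ge0$.

**Definition 2.** An enrollment channel $P_{\widetilde X|X}$, with an arbitrary output alphabet, is *conclusive* if for every $x$ and every $\eta>0$ there is an event $\mathcal A_x$ such that

$$P_{\widetilde X|X}(\mathcal A_x|x)>0,\qquad P_{\widetilde X|X}(\mathcal A_x|x')\le\eta\,P_{\widetilde X|X}(\mathcal A_x|x)\quad\text{for all }x'\ne x.$$

For a finite output alphabet, this means that each $x$ has an output $\tilde x(x)$ that $x$ can produce and no other input can.

## III. Rate Regions for Many Entities

Consider $T$ classes of $k$ entities each, where entities in a class have the same BC. Let $\mathcal D_k$ be the closure of the set of nonnegative tuples $(R_1,\dots,R_T,R_\ell)$ for which some achievable tuple has leakage rate $R_\ell$ and key rates that sum to at least $R_t$ over each class $t$. Storage is not constrained. Entities may stay idle, so $\mathcal D_k$ grows with $k$. Let $\mathcal D_\infty$ be the closure of $\bigcup_k\mathcal D_k$. For a single class of $J$ entities, let $C_J$ be the supremum of the sum key rate.

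**Theorem 1** (Many-Entity Region). *Suppose that the noise is independent and that every class has a conclusive enrollment channel, whose output alphabet may be arbitrary. Suppose that the decoder channel of class $t-1$ is a degraded version of that of class $t$, for $t\in[2:T]$. Then $\mathcal D_\infty$ is the closure of the set of nonnegative tuples that satisfy*

$$R_t\le I(U_t;Y_t|U_{t-1}),\qquad t\in[1:T],\tag{8}$$

$$R_\ell\ge I(U_T;X)-\sum_{t=1}^TI(U_t;Y_t|U_{t-1})\tag{9}$$

*for some finite Markov chain $U_1-\dots-U_T-X-(Y_1,\dots,Y_T)$, where $U_0$ is constant. In particular, for a single class,*

$$\lim_{J\to\infty}C_J=I(X;Y).\tag{10}$$

The enrollment channels do not appear in (8)–(10). For $T=1$, the region is that of one noiseless enrollment [3], [4]. One noisy enrollment gives only $C_1=I(\widetilde X;Y)$. Time sharing among relabelings divides $R_t$ equally within class $t$.

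We next allow correlated noise. For an auxiliary channel $P_{Z|X}$, define

$$C_{\mathrm{ow}}(Z)=\max_{V-U-\widetilde X-(Y,Z)}\big[I(U;Y|V)-I(U;Z|V)\big].$$

This is the one-way secret-key capacity of one entity against an eavesdropper who observes $Z$ [1].

**Theorem 2** (General BCs and Necessity). *Consider $J$ entities with the same finite BC.*

*(a) For every $P_{Z|X}$,*

$$J\,C_{\mathrm{ow}}(X)\le C_J\le I(X;Z)+J\,C_{\mathrm{ow}}(Z).\tag{11}$$

*In particular, $0\le C_J-JC_{\mathrm{ow}}(X)\le H(X)$.*

*(b) If $C_{\mathrm{ow}}(X)=0$ and the enrollment channel is conclusive, then $C_J\to I(X;\bar Y)$, where $P_{\bar Y|X}(y|x)=P_{Y|\widetilde X}(y|\tilde x(x))$.*

*(c) If the enrollment channel is not conclusive, then there is a decoder channel with independent noise for which $\sup_JC_J<I(X;Y)$. For binary $X$, every erasure channel with erasure probability in $(0,1)$ has this property.*

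**Corollary 1.** *Under independent noise, a finite enrollment channel satisfies (10) for every decoder channel if and only if it is conclusive.*

**Example 1.** Let $X$ be uniform on $\{\pm1\}$, and let every measurement independently show $X$ with probability $a$ and an erasure otherwise. Then $C_1=a^2$ and $C_J\to a$. The sum rate in (7), however, is at most $4a^2$ for every $J$.

To see this, put $\mu_j=\mathbb E[X|U_j]$ and $\chi_j=\mathbb E\mu_j^2$, and define $\mu_{-j},\chi_{-j}$ likewise. If all $\chi_j$ vanish, the sum rate is zero, so fix $j$ with $\chi_j>0$. The law of $(U_j,U_{-j})$ has density $1+\mu_j\mu_{-j}$ with respect to the product of its marginals. Since $(1+z)\ln(1+z)\ge z+z^2/3$ on $[-1,1]$, we have $I(U_j;U_{-j})\ge\chi_j\chi_{-j}/3$. Also $I(U_j;Y_j)=aI(U_j;X)\le a\chi_j$. Hence $R_{\mathrm s,j}\ge0$ forces $I(U_{-j};X)\le\chi_{-j}\le3a$. By the chain rule, the sum rate is at most

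$$I(U_{[1:J]};Y)=aI(U_{[1:J]};X)\le a(a+3a).$$

The ratio of the limit to this inner bound is thus unbounded as $a\to0$.

**Example 2.** Take the antipodal model of [6, Example 2] with hard-decision decoders of crossover probability $0.06$. One hard-decision enrollment with the same crossover probability yields $0.492$ bits per symbol. If the encoders keep the unquantized matched-filter outputs, the events $\{\widetilde X>z\}$ and $\{\widetilde X<-z\}$ with large $z$ show that their channel is conclusive. Hence $C_J\to1-H_b(0.06)\approx0.673$ at every positive enrollment signal-to-noise ratio.

## IV. Uncomputability for Two Entities

Theorems 1 and 2 describe limits. For a fixed number of entities, no general formula of this kind exists. For $J=2$, define the following suprema over the key-leakage-storage region:

$$C^{(0)}=\sup\{R_{\mathrm s,1}+R_{\mathrm s,2}:R_\ell=0\},\qquad C^{(1)}=\sup\{R_{\mathrm s,1}+R_{\mathrm s,2}-R_\ell\}.$$

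**Theorem 3.** *No algorithm, given finite alphabets and rational $P_X$, $P_{\widetilde X_1Y_1|X}$ and $P_{\widetilde X_2Y_2|X}$, always returns a number within one bit of $C^{(0)}$. The same holds for $C^{(1)}$.*

Adding entities with constant measurements extends the theorem to every fixed $J\ge2$.

**Remark 1.** Suppose that a finite-letter expression of the same kind as (7) described the region, with block length and auxiliary alphabet sizes computable from the input. Then $C^{(1)}$ would be the maximum of a computable continuous function of finitely many test channels, and a grid search would approximate it. Theorem 3 excludes every such expression.

## V. Proof of Theorem 1

Number the entities class by class. Let $\mathbf S_t$ and $\mathbf W_t$ collect the keys and helper data of class $t$, and let $\mathbf W$ collect all helper data.

### A. A Concatenation Lemma

**Lemma 1.** *Let each entity produce arbitrary finite-valued variables $(S_j,W_j)$ from $\widetilde X_j^n$ and private randomness. Put $e=\sum_jH(S_j|W_j,Y_j^n)$. Then $\mathcal D_k$ contains the tuple*

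$$R_t=\tfrac1n\big[H(\mathbf S_t|\mathbf W,\mathbf S^{t-1})-e\big]^+,\qquad R_\ell=\tfrac1n\big[I(X^n;\mathbf W)+e\big].$$

*Proof.* Use $N$ independent blocks. Entity $j$ publishes $W_j^N$ and a Slepian–Wolf index $B_j$ of $S_j^N$ with $N(H(S_j|W_j,Y_j^n)+\epsilon/J)$ bits. Its decoder recovers $S_j^N$ with vanishing error probability [16].

We use privacy amplification in the following form [17]. Let $(A^N,B^N)$ be i.i.d., let $F$ be any variable with at most $2^{Nr}$ values, and let $0<R<H(A|B)-r$. Then some function of $A^N$ with $\lfloor NR\rfloor$ bits is uniform and independent of $(B^N,F)$, up to a variational distance that is exponentially small in $N$.

Apply this to $S_j^N$, with side information $(\mathbf W^N,S_{[1:j-1]}^N)$ and $F=B_{[1:J]}$. By the triangle inequality, the resulting keys are jointly uniform and independent of the public data, up to an exponentially small distance. Their lengths are $O(N)$, so (2)–(4) follow. Letting $\epsilon\to0$, we obtain the rates

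$$R_{\mathrm s,j}=\tfrac1n\big[H(S_j|\mathbf W,S_{[1:j-1]})-e\big]^+,\qquad R_\ell=\tfrac1n\big[I(X^n;\mathbf W)+e\big].\tag{12}$$

Here every entity pays $e$. To pay it only once per class, apply (12) at block length $Nn$ to $S_j'=S_j^N$ and $W_j'=(W_j^N,B_j)$. By Fano's inequality, these variables have $e'=o(N)$. Moreover,

$$H(\mathbf S'_t|\mathbf W',\mathbf S'^{\,t-1})\ge N\big[H(\mathbf S_t|\mathbf W,\mathbf S^{t-1})-e-\epsilon\big]$$

and $I(X^{Nn};\mathbf W')\le N[I(X^n;\mathbf W)+e+\epsilon]$. Sum (12) over class $t$. Since $k$ is fixed, $ke'/N\to0$. Letting $N\to\infty$ and then $\epsilon\to0$ proves the lemma. ∎

### B. Achievability Proof

*A deterministic code for the visible source.* Fix the auxiliary variables and $\epsilon>0$. Put

$$a_t=I(U_t;Y_t|U_{t-1}),\qquad b_t=I(U_t;X|U_{t-1})-a_t\ge0.$$

Use the layered code of Heegard and Berger [18]. For each choice of the lower layers, layer $t$ has codewords indexed by pairs $(s_t,w_t)$ of rates $[a_t-\epsilon]^+$ and $b_t+2\epsilon$. The encoder successively selects codewords that are jointly typical with $X^n$. Set

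$$(S_t^*,W_t^*)=\big(s_t,(w_1,\dots,w_t)\big)=:\phi_t(X^n).$$

Degradedness gives $I(U_r;Y_t|U_{r-1})\ge a_r$ for $r\le t$. By the covering and packing lemmas, there are codebooks for which encoding succeeds and each $S_t^*$ is recovered from $(W_t^*,Y_t^n)$, except with probability $p_n\to0$.

By joint typicality, the $2T$ indices have joint entropy at least $n(I(U_T;X)-\epsilon)$ for large $n$. Their rates sum to at most $I(U_T;X)+2T\epsilon$. With $W^*=W_T^*$, it follows that

$$H(S_t^*|W^*,S^*_{[1:t-1]})\ge n\big(a_t-(2T+2)\epsilon\big),\qquad H(W^*)\le n\Big(\sum_tb_t+2T\epsilon\Big).\tag{13}$$

*Emulation by noisy encoders.* Fix $\eta>0$, and take the events of Definition 2 for the parameter $\eta/|\mathcal X|$. From each measured symbol, an encoder outputs the guess $x$ with probability

$$\theta\,\frac{\mathbf 1\{\widetilde X\in\mathcal A_x\}}{P_{\widetilde X|X}(\mathcal A_x|x)},$$

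and otherwise abstains. Here $\theta>0$ is common to all classes and small enough for these probabilities to sum to at most one. For every source symbol, the guess is right with probability exactly $\theta$ and wrong with probability at most $\eta\theta$.

Call an entity *active* if it never abstains in the block. An active entity of class $t$ applies $\phi_t$ to its guesses to obtain $(S_j,W_j)$. Every other entity sets both variables to an idle symbol. Call an entity *correct* if it is active and all its guesses are right.

Given any $x^n$, an entity is correct with probability $\theta^n$. It is active but incorrect with probability at most $\theta^n\eta'$, where $\eta'=(1+\eta)^n-1$. In particular, the set $\mathcal G$ of correct entities is independent of $X^n$ and of the decoder measurements.

Choose $k=\lceil\lambda\theta^{-n}\rceil$ with $\lambda>0$. Let $\mathcal E$ be the event that every active entity is correct and every class has an active entity. Then

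$$\Pr[\mathcal E^c]\le T\exp(-\lambda)+T(\lambda+1)\eta'.$$

Put $\gamma=1+\Pr[\mathcal E^c]\,n\log|\mathcal X|$. On $\mathcal E$, the pair $(\mathbf W,\mathbf S^{t-1})$ is a function of $(W^*,S^*_{[1:t-1]},\mathcal G)$. Conditioning on the indicator of $\mathcal E$ gives

$$I(X^n;\mathbf W,\mathbf S^{t-1}\,|\,W^*,S^*_{[1:t-1]},\mathcal G)\le\gamma.\tag{14}$$

For $t=1$, this yields

$$I(X^n;\mathbf W)\le H(W^*)+\gamma.\tag{15}$$

On $\mathcal E$, the variable $\mathbf S_t$ determines $S_t^*$, so $H(S_t^*|\mathbf S_t)\le\gamma$. Since $S_t^*$ is a function of $X^n$, (14) also gives

$$H(\mathbf S_t|\mathbf W,\mathbf S^{t-1})\ge H(S_t^*|\mathbf W,\mathbf S^{t-1})-\gamma\ge H(S_t^*|W^*,S^*_{[1:t-1]})-2\gamma.\tag{16}$$

Finally, $W_j$ shows whether entity $j$ is active. If $\eta'\le1$, this happens with probability at most $2\theta^n$. Given that it happens, the decoder of the visible-source code misses $S_j$ with probability at most $p_n+\eta'$. By Fano's inequality,

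$$e\le2T(\lambda+1)\big[1+(p_n+\eta')\,n\log|\mathcal X|\big].\tag{17}$$

Choose first $\lambda$ large, then $n$ large, and then $\eta$ small. This makes $\gamma/n$ and $e/n$ arbitrarily small, whatever the resulting $\theta$ and $k$ are. Lemma 1 with (13) and (15)–(17) shows that $(a_1,\dots,a_T,\sum_tb_t)\in\mathcal D_\infty$. This is the corner point of (8) and (9).

### C. Converse Proof

Fix $k$ and a code that satisfies (1)–(5). Below, $\epsilon_\delta$ denotes terms that vanish with $\delta$, uniformly in $n$.

Generate one physically degraded chain $X^n-Y_T^n-\dots-Y_1^n$, independently of the encoders given $X^n$. Because the noise is independent, every decoder of class $t$ has the same error probability on $Y_t^n$ as on its own measurement. Put $\mathbf M_t=(\mathbf S_t,\mathbf W_t)$ and

$$U_{t,i}=(\mathbf M^t,Y_1^{i-1},\dots,Y_t^{i-1}).$$

These variables are nested in $t$, and $U_{T,i}-X_i-(Y_{1,i},\dots,Y_{T,i})$ is a Markov chain. We have

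$$\begin{aligned}H(\mathbf S_t|\mathbf W,\mathbf S^{t-1})&\le H(\mathbf S_t|\mathbf W_t,\mathbf M^{t-1})\\&\overset{(a)}\le I(\mathbf M_t;Y_t^n|\mathbf M^{t-1})+n\epsilon_\delta\\&\overset{(b)}\le\sum_iI(U_{t,i};Y_{t,i}|U_{t-1,i})+n\epsilon_\delta.\end{aligned}\tag{18}$$

Step (a) is Fano's inequality. Step (b) holds because degradedness gives

$$H(Y_{t,i}|\mathbf M^{t-1},Y_t^{i-1})\le H(Y_{t,i}|U_{t-1,i}),\qquad H(Y_{t,i}|\mathbf M^t,Y_t^{i-1})=H(Y_{t,i}|U_{t,i}).$$

By (2)–(4), the left side of (18) is at least $n(R_t-\epsilon_\delta)$. For the leakage,

$$I(X^n;\mathbf W)\ge I(X^n;\mathbf M^T)-\sum_tH(\mathbf S_t|\mathbf W,\mathbf S^{t-1}),$$

where $I(X^n;\mathbf M^T)=\sum_iI(X_i;\mathbf M^T,X^{i-1})\ge\sum_iI(X_i;U_{T,i})$. Insert (18), include a uniform time index in $U_1,\dots,U_T$, and let $\delta\to0$. This gives (8) and (9). ∎

**Remark 2.** The scheme needs very many entities. For one class and a finite enrollment alphabet, take $\eta=0$, $\lambda=\ln n$ and $S^*=X^n$. Let $W^*$ be a Slepian–Wolf index of rate $H(X|Y)+O(\sqrt{\log n/n})$ with $p_n\le1/n$. Then (16) and (17) give $I(X;Y)-C_J=O(\sqrt{\log\log J/\log J})$. We do not know whether this order is optimal.

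## VI. Proof of Theorem 2

### A. Proof of Part (a)

For the lower bound, each entity uses a one-way code of rate close to $C_{\mathrm{ow}}(X)$ whose key is strongly secret from $(W_j,X^n)$ [1], [17]. The pairs $(S_j,W_j)$ are independent given $X^n$, so

$$H(S_{[1:J]}|W_{[1:J]},X^n)=\sum_jH(S_j|W_j,X^n).$$

The right side is within $o(1)$ of $\sum_jH(S_j)$, which gives (3) and (4).

For the upper bound, generate $Z^n$ from $X^n$ independently of all measurements. By (3) and (4),

$$\sum_jH(S_j)-J\delta\le H(S_{[1:J]}|W_{[1:J]})\le nI(X;Z)+\sum_jH(S_j|W_j,Z^n).$$

By Fano's inequality and the single-letterization in the converse of [1, Theorem 1],

$$H(S_j|W_j,Z^n)\le I(S_j;Y_j^n|W_j)-I(S_j;Z^n|W_j)+n\epsilon_\delta\le nC_{\mathrm{ow}}(Z)+n\epsilon_\delta.$$

This proves (11). The last claim is the case $Z=X$.

### B. Proof of Part (b)

Fix an output $\tilde x$ of positive probability. Let $Q_0$ be the point mass at $\tilde x$, and let $Q_1$ put mass $P_{X|\widetilde X}(x|\tilde x)$ on $\tilde x(x)$ for each $x$. Through $P_{X|\widetilde X}$, both induce the same law of $X$.

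Choose $U\in\{0,1,2\}$ such that the values $0$ and $1$ have the same small positive probability, and $\widetilde X$ has conditional laws $Q_0$ and $Q_1$ given these values. Let $V=\mathbf 1\{U=2\}$. Then $I(U;X|V)=0$, and $C_{\mathrm{ow}}(X)=0$ forces $I(U;Y|V)=0$. Thus

$$P_{Y|\widetilde X}(y|\tilde x)=\sum_xP_{X|\widetilde X}(x|\tilde x)P_{\bar Y|X}(y|x).$$

The BC $P_{\widetilde X|X}P_{\bar Y|X}$ therefore has the same marginals $P_{X\widetilde X}$ and $P_{\widetilde XY}$ as the given BC. It has the same region, and Theorem 1 applies to it.

### C. Proof of Part (c)

Some symbol $x_0$ is never identified with certainty. Hence $X'=\mathbf 1\{X\ne x_0\}$ satisfies $\Pr[X'=1|\widetilde X]\ge c$ for some $c>0$.

Let $Y$ show $X'$ with probability $b\in(0,1)$ and an erasure otherwise. To obtain $Z$, first change $X'=0$ to $1$ with probability $\epsilon$. Then show the result with probability

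$$b'=b\,\frac{1+\epsilon/c}{1-\epsilon},$$

which is below one for small $\epsilon$, and erase it otherwise.

Write $\pi'=\pi+\epsilon(1-\pi)$ and $\psi(\pi)=b'H_b(\pi')-bH_b(\pi)$. For $\pi\in[c,1)$ we have $\pi'/\pi\le1+\epsilon/c$, so

$$\psi''(\pi)=\frac{1}{(1-\pi)\ln2}\left(\frac b\pi-\frac{b'(1-\epsilon)}{\pi'}\right)\le0.$$

The posteriors $\pi_V=\Pr[X'=1|V]$ and $\pi_{UV}=\Pr[X'=1|U,V]$ lie in $[c,1]$. By Jensen's inequality,

$$I(U;Z|V)-I(U;Y|V)=\mathbb E\psi(\pi_V)-\mathbb E\psi(\pi_{UV})\ge0.$$

Therefore $C_{\mathrm{ow}}(Z)=0$, and (11) gives, for all $J$,

$$C_J\le I(X;Z)=I(X;Y)-b\,P_X(x_0)\,\epsilon\log\tfrac1\epsilon+O(\epsilon).$$

This is below $I(X;Y)$ for small $\epsilon$. ∎

## VII. Proof of Theorem 3

We construct a nearly Gaussian source for which it is almost optimal for the two encoders to project their measurements onto uncorrelated subspaces. We first show that the value of the best pair of subspaces is uncomputable.

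A quantity is *computable* if an algorithm approximates it to any requested accuracy. Projections are real and orthogonal unless stated otherwise. For matrices of size $n$ or $dn$, put $\tau(M)=\operatorname{tr}(M)/n$ and $\|M\|_2^2=\tau(M^{\mathsf T}M)$, and let $\|M\|$ be the operator norm. A $d\times d$ matrix $M$ acts on $\mathbb R^{dn}$ as $M\otimes\mathrm{Id}_n$. The constants in $O(\cdot)$ are computable from the fixed $d\times d$ matrices and depend on nothing else.

### A. Two Uncomputable Matrix Problems

We use MIP\* = RE [13] in the form given by [19, Theorems 3.4 and 3.7] together with [20, Theorem 3.6]. From a Turing machine one can compute a two-player game, with question set $\mathcal Q$, answer set $\mathcal A$ and rational question probabilities, that has the following properties.

- If the machine halts, there are projective measurements $\{P^q_a\}_a$ by complex matrices for which the answer probabilities $\tau(P^q_aP^{q'}_{a'})$ win with probability arbitrarily close to one.
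- Otherwise, every finite-dimensional entangled strategy wins with probability at most $1/2$.

**Lemma 2.** *For a simple graph on $[1:d]$ with adjacency matrix $G$, let*

$$\alpha(G)=\sup\Big[\sum_v\tau(P_v)-\sum_{u,v}G_{uv}\tau(P_uP_v)\Big],\tag{19}$$

*where the supremum is over all $n$ and all $n\times n$ projections $P_v$. Then $\alpha$ is not computable.*

*Proof.* Take the vertex set $\{1,2\}\times\mathcal Q\times\mathcal A$. For each pair $c=(p,q)$, make the vertices $(p,q,a)$, $a\in\mathcal A$, a clique. Also join $(1,q,a)$ to $(2,q',a')$ if $(q,q')$ has positive probability and the answers $(a,a')$ lose.

Let $\Gamma_c$ be the sum of the projections in clique $c$. Expanding the squares shows that the bracket in (19) equals $2|\mathcal Q|-\Delta$, where

$$\Delta=\sum_c\|\mathrm{Id}-\Gamma_c\|_2^2+2\sum_{\text{losing edges }uv}\tau(P_uP_v)\ge0.$$

If the machine halts, write the complex projections as real ones of twice the size. Then $\Delta$ can be made arbitrarily small, so $\alpha=2|\mathcal Q|$.

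Now take any projections with $\Delta\le1$. By functional calculus, put $\Lambda_c=\max(\Gamma_c,\mathrm{Id})^{-1/2}$, and put $E_v=\Lambda_cP_v\Lambda_c$ for $v$ in clique $c$. The $E_v$ of one clique sum to $\min(\Gamma_c,\mathrm{Id})$. They therefore extend to a measurement with one extra outcome, whose normalized trace is at most $\sqrt\Delta$.

Since $\|\mathrm{Id}-\Lambda_c\|_2\le\sqrt\Delta$, we have $\|E_v-P_v\|_2\le2\sqrt\Delta$. Thus $\tau(E_uE_v)\le5\sqrt\Delta$ on losing edges. On a maximally entangled state, these measurements have outcome probabilities $\tau(E_uE_v)$, so they lose with probability at most $7|\mathcal A|^2\sqrt\Delta$.

If the machine does not halt, it follows that $\alpha\le2|\mathcal Q|-(14|\mathcal A|^2)^{-2}$. Approximating $\alpha$ would decide the halting problem. ∎

**Lemma 3.** *For rational symmetric $d\times d$ matrices $K,L_1,L_2$, with $K$ invertible and $L_1,L_2$ positive definite, let*

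$$\omega=\sup\{\tau(L_1P_1)+\tau(L_2P_2):P_1KP_2=0\},$$

*where the supremum is over all $n$ and all $dn\times dn$ projections. Then $\omega$ is not computable.*

*Proof.* Let $D=\operatorname{diag}(1,\dots,d)$, take an integer $s\ge d$, and put $F_\pm=sD\pm G$. For a $dn\times dn$ projection $P$, define

$$\begin{aligned}\beta(P)&=\tau(P)-s^2\tau(D^2P)+\tau(F_+PF_-P)\\&=\tau(P)-\tau(GPGP)-\tfrac{s^2}2\|DP-PD\|_2^2.\end{aligned}$$

If $P$ is block diagonal with blocks $P_v$, then $\beta(P)$ is the bracket in (19).

For general $P$, let $P^0$ be its block-diagonal part, and put $z=\|P-P^0\|_2\le\|DP-PD\|_2$. Replacing $P$ by $P^0$ changes $\tau(GPGP)$ by at most $2d^3z$. The blocks of $P^0$ lie between $0$ and $\mathrm{Id}$, so they are convex combinations of projections. The bracket in (19) is affine in each block. Hence $\beta(P)\le\alpha+2d^3z-s^2z^2/2$, and

$$\alpha\le\sup_{n,P}\beta(P)\le\alpha+2d^6/s^2.\tag{20}$$

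For small rational $\epsilon>0$, set

$$K=\mathrm{Id}+\epsilon F_-,\qquad L_1=F_++2\epsilon(\mathrm{Id}-G^2),\qquad L_2=F_+.$$

These matrices are admissible because $F_+\succeq\mathrm{Id}$. Given $P_1=P$, the best choice of $P_2$ is $\mathrm{Id}-\Pi$, where $\Pi$ projects onto the range of $KP$. In operator norm,

$$\Pi=KP(PK^2P+\mathrm{Id}-P)^{-1}PK=P+\epsilon(F_-P+PF_--2PF_-P)+O(\epsilon^2).$$

Using $F_+F_-+F_-F_+=2s^2D^2-2G^2$, we obtain

$$\tau(L_1P)+\tau\big(L_2(\mathrm{Id}-\Pi)\big)=\operatorname{tr}F_++2\epsilon\beta(P)+O(\epsilon^2),$$

where $\operatorname{tr}F_+$ is the trace of the $d\times d$ matrix. Thus $(\omega-\operatorname{tr}F_+)/(2\epsilon)=\sup\beta+O(\epsilon)$. By (20), an algorithm for $\omega$ would give one for $\alpha$, contradicting Lemma 2. ∎

### B. The Source

Fix $K,L_1,L_2$ as in Lemma 3. Scaling $K$ does not change $\omega$, so assume $\|K\|\le1$. Take a rational $\rho\in(0,1/(2d))$ and a square integer $m$, and put $\kappa=\rho^2$.

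Let $(\xi_l,\zeta_l)$, $l\in[1:m]$, be i.i.d. pairs of vectors in $\{\pm1\}^d$ with law $4^{-d}(1+\rho\,\xi^{\mathsf T}K\zeta)$. Define

$$A_1=m^{-1/2}\sum_l\xi_l,\qquad A_2=m^{-1/2}\sum_l\zeta_l.$$

Each $A_j$ has identity covariance, and $\mathbb E[A_1A_2^{\mathsf T}]=\rho K$.

By Gaussian elimination, $L_j$ is a positive rational combination of rational rank-one matrices. Hence $L_j=\mathbb E[f_jf_j^{\mathsf T}]$ for a random vector $f_j$ with finitely many rational values and rational probabilities. Draw $f_j$ independently of everything else. Then draw a sign $\sigma_j$ whose conditional mean is $\kappa f_j^{\mathsf T}A_j$, clipped to $[-1,1]$, and put $Z_j=(f_j,\sigma_j)$.

The source and the measurements are

$$X=(A_1,A_2),\qquad\widetilde X_j=(A_j,N_j),\qquad Y_j=(Z_j,N_j),$$

where the common noise terms $N_1,N_2$ are independent and uniform on $[1:|\mathcal X|]$. All probabilities are rational.

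We need one estimate. For every $U$ with $U-A_j-Z_j$, and $\hat a=\mathbb E[A_j|U]$,

$$I(U;Z_j)=\tfrac{\kappa^2}2\,\mathbb E[\hat a^{\mathsf T}L_j\hat a]+O(\kappa^3).\tag{21}$$

Indeed, $\sigma_j$ is uniform given $f_j$. Hence $I(U;Z_j)=\mathbb E\varphi(\mu)$, where $\mu=\mathbb E[\sigma_j|U,f_j]$ and $\varphi(\mu)=\ln2-H_b(\frac{1+\mu}2)$ lies between $\mu^2/2$ and $\mu^2/2+\mu^4$. Clipping changes a number $z$ by at most $z^2$, and $\mathbb E(f^{\mathsf T}A_j)^4\le3|f|^4$ for every fixed $f$. So both $\mathbb E\mu^4$ and $\mathbb E(\mu-\kappa f_j^{\mathsf T}\hat a)^2$ are $O(\kappa^4)$, which proves (21).

### C. Achievability Proof

Let $P_1KP_2=0$, and put $V_j=P_j(A_j^n+\rho\,\Omega_j)$, where the $\Omega_j$ are independent standard Gaussian vectors. The best linear estimate of $A_j^n$ from $V_j$ has covariance $P_j/(1+\rho^2)$, and the conditional mean has at least this covariance. Since $Z_j^n$ is i.i.d., (21) gives

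$$\tfrac1nI(V_j;Z_j^n)\ge\tfrac1n\sum_iI(V_j;Z_{j,i})\ge\tfrac{\kappa^2}2\tau(L_jP_j)-O(\kappa^3).\tag{22}$$

By [21, Theorem 1.1], a normalized sum of $m$ centered i.i.d. vectors in $\mathbb R^r$ with norm at most $b$ is within quadratic Wasserstein distance $5b\sqrt r(1+\ln m)/\sqrt m$ of the Gaussian with the same covariance. Choose $m$ so that this distance is at most $\rho^4$ for $(A_1,A_2)$.

By convexity of relative entropy, after the noise $\rho\,\Omega_j$ is added, the divergence from the Gaussian model is at most $\rho^8/(2\rho^2)$ per symbol. In the Gaussian model, $V_1$ and $V_2$ are independent because $P_1KP_2=0$. Mutual information is at most the divergence from any product law, so data processing gives

$$\tfrac1nI(V_1;V_2)\le\rho^6/2=\kappa^3/2.\tag{23}$$

Quantize $V_j$ finely enough to keep (22). This cannot increase the left side of (23). Apply (7) to blocks of length $n$ with $U_j=(V_j,N_j^n)$. We have

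$$I(U_j;Y_j^n)=n\ln|\mathcal X|+I(V_j;Z_j^n)\ge I(U_j;X^n)\ge I(U_1;U_2)=I(V_1;V_2).$$

The key rates are therefore nonnegative, and the leakage rate is zero. The choice of $m$ did not depend on $n$ or on the projections. Taking the supremum, we obtain

$$C^{(0)}\ge2\ln|\mathcal X|+\tfrac{\kappa^2}2\big(\omega-O(\kappa)\big).\tag{24}$$

### D. Converse Proof

*Step 1: Removing the helper data.* For any code, put $M_j=(S_j,W_j)$ and $V_j=(M_j,N_j^n)$. By (3) and (4),

$$\begin{aligned}H(S_1)+H(S_2)-2\delta&\le H(S_1,S_2|W_1,W_2)\\&=\sum_jH(S_j|W_j)-I(M_1;M_2)+I(W_1;W_2).\end{aligned}$$

The three kinds of terms satisfy

$$\begin{aligned}H(S_j|W_j)&\le I(M_j;N_j^n)+I(V_j;Z_j^n)+n\epsilon_\delta,\\I(M_1;M_2)&\ge I(V_1;V_2)-H(N_1^n|M_1)-H(N_2^n|M_2),\\I(W_1;W_2)&\le I(W_1;X^n)\le n(R_\ell+\delta).\end{aligned}$$

These follow from Fano's inequality, the chain rule and the Markov chain $W_1-X^n-W_2$, respectively. Therefore

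$$C^{(0)}\le C^{(1)}\le2\ln|\mathcal X|+\sup\tfrac1n\big[I(V_1;Z_1^n)+I(V_2;Z_2^n)-I(V_1;V_2)\big],\tag{25}$$

where the supremum is over $n$ and over $V_1,V_2$ produced from $A_1^n,A_2^n$ by independent channels.

*Step 2: From codes to matrices.* We may assume that the bracket in (25) is nonnegative. By (21), $I(A_j;Z_j)=O(\kappa^2)$, so $I(V_1;V_2)=O(\kappa^2)n$. For $U_j=(V_j,Z_j^n)$, the chain rule gives

$$I(U_1;U_2)\le I(V_1;V_2)+nI(A_1;Z_1)+nI(A_2;Z_2)=O(\kappa^2)n.\tag{26}$$

Define

$$a_j=\mathbb E[A_j^n|U_j],\qquad\Sigma_j=\mathbb E[a_ja_j^{\mathsf T}]=\mathbb E[a_j(A_j^n)^{\mathsf T}].$$

Then $0\preceq\Sigma_j\preceq\mathrm{Id}$. Apply (21) to each term of $I(V_j;Z_j^n)=\sum_iI(V_j,Z_j^{i-1};Z_{j,i})$. Since $U_j$ contains $(V_j,Z_j^{i-1})$, Jensen's inequality yields

$$\tfrac1nI(V_j;Z_j^n)\le\tfrac{\kappa^2}2\tau(L_j\Sigma_j)+O(\kappa^3).\tag{27}$$

*Step 3: Near independence forces near orthogonality.* Let primes denote an independent copy. By the Donsker–Varadhan inequality and then Jensen's inequality,

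$$\begin{aligned}\kappa\,\mathbb E[a_1^{\mathsf T}Ka_2]&\le I(U_1;U_2)+\ln\mathbb E\exp(\kappa\,a_1^{\mathsf T}Ka_2')\\&\le I(U_1;U_2)+\ln\mathbb E\exp\big(\kappa\,(A_1^n)^{\mathsf T}K(A_2^n)'\big).\end{aligned}$$

For every vector $v$ we have $\mathbb E\exp(v^{\mathsf T}A_j^n)\le\exp(|v|^2/2)$. Replacing the two vectors in turn by standard Gaussians can therefore only increase the last term. That term is thus at most $-\frac{dn}2\ln(1-\kappa^2)\le dn\kappa^2$. With (26), we get

$$\mathbb E[a_1^{\mathsf T}Ka_2]\le O(\kappa)\,n.\tag{28}$$

We now evaluate the same expectation. Put $g_j=\mathbb E[a_j|A_j^n]$, viewed as a function of the $mn$ underlying sign vectors. Let $\mathbb E_0$ denote expectation over independent uniform signs. Then

$$\mathbb E[a_1^{\mathsf T}Ka_2]=\mathbb E_0\Big[g_1^{\mathsf T}Kg_2\prod_{l=1}^{mn}(1+\rho\,\xi_l^{\mathsf T}K\zeta_l)\Big].$$

Expand the product over subsets $\mathcal L\subseteq[1:mn]$.

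- The empty set contributes zero, since $\mathbb Eg_j=0$.
- If $\xi_l$ is a summand of $A_{1,i}$, symmetry gives $\mathbb E[g_1\xi_l^{\mathsf T}]=m^{-1/2}\mathbb E[g_1A_{1,i}^{\mathsf T}]$, and likewise for $g_2$. The singletons therefore contribute $\rho\,n\,\tau(\Sigma_1K\Sigma_2K)$.
- The kernel of a set $\mathcal L$ is an operator of norm at most $\rho^{|\mathcal L|}$. It acts only on functions that are linear in each sign vector indexed by $\mathcal L$ and do not depend on the others. These spaces are mutually orthogonal. By the Cauchy–Schwarz inequality, all sets with $|\mathcal L|\ge2$ together contribute at most $\rho^2dn$ in absolute value.

Combining this with (28) and $\kappa=\rho^2$ gives

$$\tau(\Sigma_1K\Sigma_2K)=O(\rho).\tag{29}$$

*Step 4: Rounding.* Put $\vartheta=\rho^{1/3}$, and let $P_1$ project onto the eigenspaces of $\Sigma_1$ with eigenvalue at least $\vartheta$. Then $\tau(L_1\Sigma_1)\le\tau(L_1P_1)+O(\vartheta)$.

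Let $\Pi$ project onto the range of $KP_1$, and put $P_2=\mathrm{Id}-\Pi$, so that $P_1KP_2=0$. We have

$$\Pi\preceq\|K^{-1}\|^2KP_1K\preceq\vartheta^{-1}\|K^{-1}\|^2K\Sigma_1K.$$

By (29), $\|\Pi\Sigma_2\|_2^2\le\tau(\Pi\Sigma_2)=O(\vartheta^2)$. It follows that

$$\tau(L_2\Sigma_2)=\tau(L_2P_2\Sigma_2P_2)+O(\vartheta)\le\tau(L_2P_2)+O(\vartheta).$$

Inserting these bounds into (27) and (25), we obtain

$$C^{(1)}\le2\ln|\mathcal X|+\tfrac{\kappa^2}2\big(\omega+O(\rho^{1/3})\big).\tag{30}$$

### E. Completion of the Proof

By (24), (25) and (30), for $i=0,1$,

$$\frac2{\kappa^2}\big(C^{(i)}-2\ln|\mathcal X|\big)=\omega+O(\rho^{1/3}).$$

The source is computable from $K,L_1,L_2$ and $\rho$. If $C^{(i)}$ were computable, then $\omega$ would be too, contradicting Lemma 3.

Finally, grouping $r$ source symbols into one multiplies the region by $r$. An algorithm with an error of at most one bit would thus give any desired accuracy. ∎

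## VIII. Conclusion

With conclusive enrollment channels, independent noise and degraded decoder channels, many entities that do not share helper data together attain the key-leakage region of a visible source. For finite alphabets, conclusiveness is exactly the condition under which the sum key capacity tends to $I(X;Y)$ for every decoder channel. For two entities with general finite BCs, the key-leakage-storage region has no computable description.

Two questions remain open. The first is the many-entity limit for inconclusive channels, in particular when all channels are binary symmetric. The second is whether the two-entity sum key capacity stays uncomputable without the privacy constraint, which our converse uses to control the dependence between the helper data.
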